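# Coupled Feel-Good Thompson Sampling for Bandits with Many Constraints

Claude

*Autonomous unpublished manuscript*

**Keywords:** Thompson Sampling, Conservative Bandits, Bandits with Knapsacks, Optimal Coupling.

## Summary

A deployed bandit algorithm often has to protect many quantities at once, and each of them has to be learned. We study $d$ such constraints, each governed by its own unknown function. Our algorithm keeps one Feel-Good posterior per function and draws from all of them jointly, using the coupling under which the sampled Lagrangian has the largest expected maximum. One theorem covers both baseline constraints and knapsacks, with worst-case regret logarithmic in $d$. We complement it with lower bounds.

## Contribution(s)

1. We give a Thompson sampling algorithm with frequentist guarantees for constrained contextual bandits with arbitrary finite function classes.
   **Context:** Anonymous (n.d.) treats linear models and leaves a Feel-Good extension to general classes open.
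2. We determine, up to absolute constants, the minimax regret of conservative bandits with $d$ guardrail metrics and time-varying context distributions, in the parameter range of Theorem 3.2.
   **Context:** Earlier regret bounds for conservative bandits protect a single metric, the reward itself.

## Abstract

We consider contextual bandits with $K$ actions, a reward and $d$ guardrail metrics. Each mean outcome belongs to its own known class of $N$ functions. At all times, every cumulative guardrail must stay above $1-\alpha$ times that of a baseline, whose expected guardrail values are known and at least a constant. The learner competes in each round with the best policy that gives up at most a fraction $\beta\le\alpha$ of any guardrail. We introduce `Coupled-FGTS`, which couples $d+1$ separate Feel-Good posteriors through a linear program. It is safe with probability $1-\delta$ and has expected regret

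$$\mathcal O\Big(\sqrt{KT\log N}+\frac1\alpha\min\Big\{\frac{L}{\alpha-\beta},\sqrt{TL}\Big\}\Big),\qquad L=K\log N\log(2d)+\log\frac1\delta .$$

When context distributions may change over time, we prove a matching lower bound, capped at $T$. It holds for $K\ge5$, $d\ge2$, $T\ge\log_2d$, small $\alpha$, small constant $\delta$, and $N$ at least a fixed polynomial in $K\log d$. The same algorithm has regret $\mathcal O(Z\sqrt{KT\log N\log 2d})$ for contextual bandits with knapsacks and i.i.d. contexts, given a bound $Z\ge\max\{1,\mathrm{OPT}/B\}$. Feel-Good sampling from a single joint posterior instead loses a factor $\sqrt d$ on the fixed-price Lagrangian subproblem.

## 1 Introduction

Thompson Sampling (TS) draws a plausible model and acts as if it were correct. Under constraints, a model has many parts. An online service may have to preserve latency, complaint rates, retention and hundreds of other *guardrails* while it improves its main objective. A supplier may consume many resources at unknown rates. How should the learner sample all these parts?

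Independent draws are a poor answer. Their errors average out in the Lagrangian, so the sampled model is almost never optimistic. For linear models, Anonymous (n.d.) avoids this by drawing a single Gaussian for all resources. That work proposes Feel-Good TS (Zhang, 2021) as the route to general reward and consumption functions, and leaves it open.

Two obstacles stand in the way. Unrelated function classes have no common noise vector to share. Moreover, $d+1$ classes of size $N$ form a joint class of size $N^{d+1}$, so a joint posterior suggests a regret of order $\sqrt{dT\log N}$.

Our starting point is that sharing a Gaussian solves an optimization problem. Among all couplings of the posteriors, it maximizes the expected value of the best sampled action. This problem makes sense for any classes, and it is a linear program. Its primal solution says how to sample. Its dual solution splits the Feel-Good bonus into one term per constraint, so that each posterior can be updated and analyzed separately.

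Our results are as follows.

1. **Conservative bandits with guardrails.** With known baseline values, `Coupled-FGTS` satisfies all $d$ performance constraints at all times with high probability (Theorem 3.1). Against policies that harm no guardrail, and for constant baseline values and confidence, the price of safety is $\mathcal O(K\log N\log(2d)/\alpha^2)$. It is additive and independent of $T$.
2. **Optimality.** Under the restrictions of Theorem 3.2, the whole bound is tight up to constants. With changing context distributions, the *product* $\log N\cdot\log d$ is unavoidable.
3. **Knapsacks.** A change of variables gives the knapsack guarantee (Corollary 4.1). It is tight at budget $T/2$ when context distributions may change (Theorem 4.1).
4. **A joint posterior is not enough.** At fixed prices, the direct extension of Feel-Good TS has Lagrangian regret $\Omega(\sqrt{dT})$ for every Feel-Good weight when $16\log(2T)\le d\le T$. The coupled sampler has $\mathcal O(\sqrt T)$ on the same instances (Proposition 3.1).

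## 2 Related Work

**Contextual Bandits.** Agrawal & Goyal (2013) analyzed TS for linear rewards. Zhang (2021) obtained frequentist bounds for general classes by rewarding models that predict high values, and Li et al. (2026) gave high-probability versions. We adapt Zhang's exponential-moment and decoupling arguments. The latter go back to Russo & Van Roy (2016).

**Constrained Bandits.** Bandits with knapsacks are due to Badanidiyuru et al. (2013), and the linear contextual version to Agrawal & Devanur (2016). For general classes, Han et al. (2023) and Slivkins et al. (2024) reduce the problem to online regression. With one model per resource, the bounds of Han et al. for generalized linear and nonparametric classes carry a factor $\sqrt d$, and their lower bound uses one resource. Our round-by-round benchmark follows the pacing benchmark of Slivkins et al. Sarkar & Sinha (2026) allow adversarial contexts in a formulation with one cost.

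TS under constraints was studied by Ferreira et al. (2018) for revenue management and by Zhou & Ji (2022) for kernel models. Gangrade & Saligrama (2025) use shared noise for linear stage-wise constraints. Their design and that of Anonymous (n.d.) are the closest predecessors of our coupling.

Conservative bandits were introduced by Wu et al. (2016) and extended to linear models by Kazerouni et al. (2017). Yang et al. (2022) proved lower bounds, and Deb et al. (2025) treated general classes. In these works the protected metric is the objective. Daulton et al. (2019) study TS empirically with an auxiliary safety metric. We know of no earlier minimax result for many guardrails.

**Borrowed Tools.** The duality behind the coupling is that of Meilijson & Nádas (1979) and of matching for teams (Carlier & Ekeland, 2010). Unnormalized exponential prices appear in Sinha & Vaze (2024). Our price update banks part of each new maximum, in the spirit of Dawid et al. (2011). Sums of running maxima of weights are central to the multi-distribution analysis of Zhang et al. (2024). Mixing a posterior with its prior is due to Herbster & Warmuth (1998). Our lower bound combines a second-moment argument with the halving construction of Azar et al. (1995).

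## 3 Contextual Conservative Bandits with Guardrails

In round $t\in[T]$ the environment selects a distribution $\mathcal D_t$ and draws a context $x_t\sim\mathcal D_t$. The distribution is unknown to the learner and may depend on the past. This includes both i.i.d. and adversarial contexts.

The learner picks $a_t\in[K]$ and observes $(y_{t,0},\dots,y_{t,d})\in[0,1]^{d+1}$. Coordinate $0$ is the reward and the others are guardrails. Given the past, $x_t$ and $a_t$, the mean of $y_{t,j}$ is $\mu_j(x_t,a_t)$. The coordinates may be arbitrarily dependent. Logarithms are natural unless a base is shown.

**Assumption 3.1 (Function Classes).** *For each $j\in\{0,\dots,d\}$ the learner knows a class $\mathcal F_j$ of at most $N$ functions into $[0,1]$, where $N\ge2$. It contains some $f_j^*$ with $\sup|f_j^*-\mu_j|\le1/T$. For each $j$ and $x$, the vectors $f(x,\cdot)-f'(x,\cdot)$ with $f,f'\in\mathcal F_j$ span a space of dimension at most $m$, where $m\ge1$ is known.*

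One can always take $m=K$. The spaces for different $j$ need not be related.

A baseline policy $b$ is given. Write $h_{t,j}=\mu_j(x_t,b(x_t))$, and fix $\alpha\in(0,1]$ and $\beta\in[0,\alpha]$.

**Definition 3.1 (Performance Constraints).** *The learner is safe if*

$$\sum_{s=1}^t\mu_j(x_s,a_s)\ge(1-\alpha)\sum_{s=1}^th_{s,j}\qquad\text{for all }t\in[T],\ j\in[d].\tag{1}$$

**Definition 3.2 (Regret).** *Let $\mathrm{OPT}_t$ be the supremum of $\mathbb E_{\mathcal D_t}\mu_0(x,\pi(x))$ over all randomized policies $\pi$ such that $\mathbb E_{\mathcal D_t}\mu_j(x,\pi(x))\ge(1-\beta)\,\mathbb E_{\mathcal D_t}\mu_j(x,b(x))$ for every $j\in[d]$. The regret is*

$$\mathtt{Reg}(T)=\mathbb E\sum_{t=1}^T\big(\mathrm{OPT}_t-\mu_0(x_t,a_t)\big).$$

At $\beta=0$ the comparator harms no guardrail. At $\beta=\alpha$ it uses the learner's entire allowance. If the only guardrail is the reward, the comparator is the unconstrained optimum, and we recover the usual conservative bandit.

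**Assumption 3.2 (Baseline).** *Together with $x_t$, the learner sees $b(x_t)$ and $h_{t,1},\dots,h_{t,d}$. It knows constants $r_l\in(0,1]$ and $\Delta_h>0$ such that $h_{t,j}\ge r_l$ for $j\in[d]$, and $\mathrm{OPT}_t-\mathbb E_{\mathcal D_t}\mu_0(x,b(x))\le\Delta_h$.*

The choice $\Delta_h=1$ is always valid.

### 3.1 Algorithm

**Coupling.** Fix a context $x$, prices $w_0,\dots,w_d>0$, and distributions $q_j$ on $\mathcal F_j$. Consider the linear program

$$\max_{p,\gamma_0,\dots,\gamma_d}\ \sum_{j=0}^dw_j\,\mathbb E_{(f,a)\sim\gamma_j}f(x,a),\tag{2}$$

where $p$ is a distribution on $[K]$, and each $\gamma_j$ is a distribution on $\mathcal F_j\times[K]$ with marginals $q_j$ and $p$. It has $\mathcal O(dNK)$ variables.

**Lemma 3.1.** *Let $(p,\gamma)$ solve (2). The dual program yields vectors $u_j\in\mathbb R^K$ with $\sum_jw_ju_j=0$ such that the functions*

$$\psi_j(f)=\max_a\{f(x,a)-u_j(a)\}\tag{3}$$

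*have the following properties.*

*(i) For every tuple $(f_0,\dots,f_d)$, we have $\max_a\sum_jw_jf_j(x,a)\le\sum_jw_j\psi_j(f_j)$.*

*(ii) $\sum_jw_j\mathbb E_{q_j}\psi_j(f)=\sum_jw_j\mathbb E_{\gamma_j}f(x,a)$.*

*(iii) Draw $a\sim p$ and then $\tilde f_j\sim\gamma_j(\cdot\mid a)$ for each $j$. Then $\tilde f_j\sim q_j$, and $a$ maximizes $\sum_jw_j\tilde f_j(x,\cdot)$ almost surely. No coupling of the $q_j$ gives this maximum a larger expectation.*

By (iii), playing $a\sim p$ is Thompson sampling: each model comes from its own posterior, and the action is greedy for the sampled Lagrangian. We use $\psi_j$ as the Feel-Good bonus of component $j$.

**Remark 3.1.** Suppose that $\tilde f_j(x,\cdot)=\hat f_j+\xi_j$, where the noise vectors $\xi_j$ have a common law. Put $W=\sum_jw_j$. By convexity, every coupling satisfies

$$\mathbb E\max_a\sum_jw_j(\hat f_j+\xi_j)(a)\le\mathbb E\max_a\Big(\sum_jw_j\hat f_j+W\xi_0\Big)(a),$$

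with equality when all $\xi_j$ coincide. Thus (2) extends the shared Gaussian of the linear case.

**Parameters.** Let

$$U=\log N+3,\qquad L=mU\log_2(2d)+\log(d/\delta),\qquad\kappa=\alpha r_l,\qquad g=(\alpha-\beta)r_l,\qquad Z=\Delta_h/\kappa.$$

If $T<4L$, the algorithm always follows the baseline. Otherwise it sets

$$\epsilon=\max\Big\{\frac g3,\sqrt{\frac LT}\Big\},\qquad\eta=\frac{\epsilon}{4mU},\qquad\lambda_0=\sqrt{\frac{U}{4mT}},\qquad\lambda_j=\frac{\epsilon}{2m}\quad(j\in[d]).$$

Then $\epsilon\le1/2$, and all of $\lambda_0,\dots,\lambda_d$ are at most $1/4$.

**Safety condition.** Let $\mathcal S_t$ be the set of sampling rounds up to $t$. Put $n_t=|\mathcal S_t|$ and $n_t^c=t-n_t$. The observed shortfall of guardrail $j$ is $z_{t,j}=(1-\beta)h_{t,j}-y_{t,j}\in[-1,1]$. The algorithm samples in round $t$ exactly when

$$\max_{j\in[d]}\sum_{s\in\mathcal S_{t-1}}z_{s,j}+\epsilon n_{t-1}+\frac{\log(d/\delta)}{8\epsilon}+1\le g\,n_{t-1}+\kappa\,n_{t-1}^c.\tag{4}$$

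This test involves neither the current context nor the current sample, so it biases neither.

---

**Algorithm 1: `Coupled-FGTS`**

**Initialize** $q_{1,j}$ as the uniform distribution on $\mathcal F_j$. Set the prices and their peaks to $w_{1,j}=M_{1,j}=Z/d$ for $j\in[d]$. Keep $w_{t,0}=M_{t,0}=1$ throughout.

**For** $t=1,\dots,T$:

1. If (4) fails, play $b(x_t)$, carry over all $q,w,M$, and go to the next round.
2. Solve (2) for $x_t$, $(w_{t,j})$ and $(q_{t,j})$, obtaining $p_t$ and the bonuses $\psi_{t,j}$. Play $a_t\sim p_t$.
3. For $j=0,\dots,d$, compute
$$q^+_{t,j}(f)\propto q_{t,j}(f)\exp\Big(\lambda_j\frac{w_{t,j}}{M_{t,j}}\psi_{t,j}(f)-\big(f(x_t,a_t)-y_{t,j}\big)^2\Big).$$
4. For $j\in[d]$, let $\tilde w=w_{t,j}\big(1+\eta(z_{t,j}-\epsilon)\big)$.
   - If $\tilde w\le M_{t,j}$, set $w_{t+1,j}=\tilde w$ and $M_{t+1,j}=M_{t,j}$.
   - Otherwise set $w_{t+1,j}=M_{t+1,j}=(\tilde w+M_{t,j})/2$.
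5. For $j=0,\dots,d$, set
$$q_{t+1,j}=\frac{M_{t,j}}{M_{t+1,j}}\,q^+_{t,j}+\Big(1-\frac{M_{t,j}}{M_{t+1,j}}\Big)q_{1,j}.$$

---

The analysis charges the cost of learning constraint $j$ to its peak price. By withholding half of each new peak, step 4 creates the surplus that pays this charge.

### 3.2 Regret Bound for `Coupled-FGTS`

**Theorem 3.1: Regret of `Coupled-FGTS`**

*Suppose Assumptions 3.1 and 3.2 hold, and let $\delta\in(0,1)$. Algorithm 1 satisfies (1) with probability at least $1-\delta$, and*

$$\mathtt{Reg}(T)\le3\sqrt{mTU}+\frac{48\,\Delta_h}{\alpha r_l}\min\Big\{\frac{L}{(\alpha-\beta)r_l},\ \sqrt{TL}\Big\}.$$

*The first entry of the minimum is read as $+\infty$ when $\beta=\alpha$.*

**Remark 3.2.** The first term does not involve $d$. For fixed $\beta<\alpha$, the second is bounded independently of $T$. The proof of safety does not use Assumption 3.1, so safety survives any misspecification.

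**Remark 3.3.** Consider linear means in $[0,1]$, with features and parameters in $[0,1]^m$. Choosing one valid parameter from each grid cell of side $1/(mT)$ gives classes with $\log N\le m\log(mT+1)$. For the usual conservative bandit with $\beta=0$, the regret is then $\tilde{\mathcal O}(m\sqrt T+\Delta_hm^2/(\alpha r_l)^2)$ for any number of actions.

This removes the extra factors $\sqrt m$ and $m$ from the bound stated by Anonymous (n.d.) for large action sets and no guaranteed baseline gap. It does so at a cost: here (2) has size exponential in $m$. Our bound also does not exploit a positive lower bound on the baseline gap.

*Proof.* The lemmas are proved in Appendix A. If $T<4L$, the baseline is safe and has regret at most $\Delta_hT\le\Delta_h\min\{4L,2\sqrt{TL}\}$. Assume from now on that $T\ge4L$. Write $\mathcal S=\mathcal S_T$ and $M_j=M_{T+1,j}$.

**1. Lagrangian Regret.** Define

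$$\ell_t(a)=\sum_{j=0}^dw_{t,j}\mu_j(x_t,a),\qquad G_t=\max_a\ell_t(a)-\ell_t(a_t).$$

**Lemma 3.2.** *Let $\lambda_j\in(0,1/4]$ for all $j$. Suppose that the event $\{t\in\mathcal S\}$ and the bounded quantities $0<w_{t,j}\le M_{t,j}$ are determined before round $t$, and that $M_{t,j}$ is nondecreasing in $t$. Then steps 2, 3 and 5 guarantee*

$$\mathbb E\sum_{t\in\mathcal S}G_t\le\mathbb E\sum_{j=0}^d\Big(2m\lambda_j\sum_{t\in\mathcal S}w_{t,j}+\frac{U}{\lambda_j}M_j\Big).$$

With our parameters, the term $j=0$ is at most $3\sqrt{mTU}$. For $j\ge1$ we have $2m\lambda_j=\epsilon$ and $U/\lambda_j=1/(2\eta)$.

**2. The Prices Pay for Their Peaks.**

**Lemma 3.3.** *On every sample path, $0<w_{t,j}\le M_{t,j}\le M_{t+1,j}$. Moreover, for $j\in[d]$ and $t\le T$,*

$$\sum_{s\in\mathcal S}w_{s,j}(z_{s,j}-\epsilon)\ge\frac{M_j-2Z/d}{\eta},\qquad\sum_{s\in\mathcal S_t}(z_{s,j}-2\epsilon)\le\frac2\eta\log\frac{dM_j}{Z}.$$

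Let $R_{\mathcal S}=\sum_{t\in\mathcal S}(\mathrm{OPT}_t-\mu_0(x_t,a_t))$. The prices are nonnegative and are fixed before $x_t$ is drawn. Weak duality therefore gives

$$\mathrm{OPT}_t\le\mathbb E_{x_t\sim\mathcal D_t}\Big[\max_a\ell_t(a)-\sum_{j=1}^dw_{t,j}(1-\beta)h_{t,j}\Big].$$

Subtracting $\mu_0(x_t,a_t)$ and applying both lemmas, we obtain

$$\mathbb ER_{\mathcal S}\le\mathbb E\sum_{t\in\mathcal S}\Big(G_t-\sum_{j=1}^dw_{t,j}z_{t,j}\Big)\le3\sqrt{mTU}+\frac{2Z}\eta-\frac1{2\eta}\mathbb E\sum_{j=1}^dM_j.\tag{5}$$

Put $M=\max_{j\in[d]}M_j$ and $V=\frac2\eta\log(dM/Z)\ge0$. Since $\log(M/4Z)\le M/4Z-1$,

$$ZV\le\frac M{2\eta}+\frac{2Z}\eta\big(\log(4d)-1\big).$$

Adding this to (5) cancels the largest peak:

$$\mathbb E[R_{\mathcal S}+ZV]\le3\sqrt{mTU}+\frac{8ZmU\log(4d)}{\epsilon}\le3\sqrt{mTU}+\frac{11.5\,ZL}{\epsilon}.\tag{6}$$

**3. Number of Baseline Rounds.** Apply the failure of (4) to the last baseline round, and use the second inequality of Lemma 3.3. This gives

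$$\kappa(n_T^c-1)\le V+(3\epsilon-g)_+T+\frac{\log(d/\delta)}{8\epsilon}+1.$$

Either $\epsilon=g/3$ or $\epsilon T=L/\epsilon$, so $(3\epsilon-g)_+T\le3L/\epsilon$. Also $1+\kappa\le L/\epsilon$. Hence

$$\kappa n_T^c\le V+4.5\,L/\epsilon.$$

Each baseline round has conditional expected regret at most $\Delta_h=Z\kappa$. Together with (6), this yields

$$\mathtt{Reg}(T)\le3\sqrt{mTU}+16ZL/\epsilon.$$

The stated bound follows because $L/\epsilon=\min\{3L/g,\sqrt{TL}\}$.

**4. Performance Constraints.**

**Lemma 3.4.** *The constraints (1) hold with probability at least $1-\delta$. If $y_{t,j}=h_{t,j}$ for all $j\in[d]$ whenever the baseline is played, then (1) also holds surely with $y_{s,j}$ in place of $\mu_j(x_s,a_s)$.*

This completes the proof. □

### 3.3 Lower Bounds

**Theorem 3.2: Minimax Price of Guardrails**

*Let $K\ge5$, $d\ge2$, $T\ge\log_2d$ and $N\ge(200K\log_2d)^6$. Let $\alpha\le1/256$, $0\le\beta\le\alpha$ and $\delta\le1/32$. Put $L_0=K\log N\log_2d$. Suppose an algorithm satisfies (1) with probability at least $1-\delta$ on every instance with these parameters, $r_l=1/2$ and $\Delta_h=1$. Then on one such instance*

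$$\mathtt{Reg}(T)\ge c\min\Big\{T,\ \sqrt{KT\log N}+\frac1\alpha\min\Big\{\frac{L_0}{\alpha-\beta},\sqrt{TL_0}\Big\}\Big\},$$

*where $c>0$ is an absolute constant. The instance is exactly realizable. Its context distributions are fixed in advance and change at most $\log_2d$ times.*

If also $\log(1/\delta)\le L_0$, this matches Theorem 3.1 with $m=K$, combined with the trivial bound $T$.

**Remark 3.4.** The proof is in Appendix B. It places the guardrails at the leaves of a binary tree. In each of $\lfloor\log_2d\rfloor$ phases, the learner faces two subtrees. One hides an opportunity for harmless extra reward, but the learner cannot tell which. The game then continues in the other subtree. A single guardrail thus absorbs the cost of every phase, although each guardrail's function hides at most one opportunity.

The construction uses guardrails that differ from the reward. It says nothing about the optimal price when the reward is the only guardrail.

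We next compare the coupled sampler with the direct extension of Feel-Good TS. Fix prices $w_1,\dots,w_d\ge0$ with sum one, and consider the Lagrangian $\sum_{j=1}^dw_j\mu_j$ alone. *Joint FGTS* draws a tuple $(f_1,\dots,f_d)$ with probability proportional to

$$\exp\sum_{s<t}\Big(\lambda\max_a\sum_jw_jf_j(x_s,a)-\sum_j\big(f_j(x_s,a_s)-y_{s,j}\big)^2\Big),$$

and plays its greedy action.

**Proposition 3.1.** *Let $16\log(2T)\le d\le T$. For every $\lambda\ge0$, there are fixed prices and an instance with $K=N=2$ on which joint FGTS has Lagrangian regret at least $\sqrt{dT}/32$. On the same instance, the coupled sampler with $M_{t,j}=w_j$ and $\lambda_j=\sqrt{U/(4T)}$ has Lagrangian regret at most $6\sqrt T$.*

## 4 Contextual Bandits with Knapsacks

Now each round consumes $v_{t,j}\in[0,1]$ of resource $j\in[d]$. The total consumption of each resource must not exceed $B\in(0,T]$. A no-op action earns nothing and consumes nothing. The reward and consumption classes satisfy Assumption 3.1.

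Let $\mathrm{OPT}_t$ be the best expected reward under $\mathcal D_t$ among policies whose expected consumption of each resource is at most $B/T$. For i.i.d. contexts, $\mathrm{OPT}=\sum_t\mathrm{OPT}_t$ is the usual static benchmark.

### 4.1 Algorithm

Run Algorithm 1 with the no-op as the baseline, and set

$$y_{t,j}=1-v_{t,j},\qquad h_{t,j}=r_l=1,\qquad\alpha=\beta=B/T,\qquad\delta=1/2.$$

The learner is given a number $Z\ge1$ with $\mathrm{OPT}_t\le ZB/T$ for all $t$, and uses $\Delta_h=ZB/T$. The choice $Z=T/B$ is always valid. For i.i.d. contexts, the requirement is $Z\ge\max\{1,\mathrm{OPT}/B\}$.

### 4.2 Regret Bound

**Corollary 4.1.** *Under these assumptions, `Coupled-FGTS` surely satisfies $\sum_{s\le t}v_{s,j}\le tB/T$ for all $t$ and $j$, and*

$$\mathtt{Reg}(T)=\mathcal O\big(Z\sqrt{mT\log N\log(2d)}\big).$$

*Proof.* The substitution preserves Assumption 3.1 and turns Definition 3.2 into the knapsack benchmark. The second part of Lemma 3.4 gives the budget guarantee. Theorem 3.1 gives the regret bound, since $L=\mathcal O(m\log N\log 2d)$. □

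**Theorem 4.1: Lower Bound for Knapsacks**

*Let $K,d,T,N$ be as in Theorem 3.2, and let $B=T/2$. For every algorithm that surely respects the budgets, there is an exactly realizable instance with*

$$\mathtt{Reg}(T)\ge c\min\big\{T,\sqrt{KT\log N\log_2d}\big\},$$

*where $c>0$ is an absolute constant. Its context distribution changes at most $\log_2d$ times.*

## 5 Conclusion

Thompson sampling extends to many constraints and general finite classes once the posteriors are coupled optimally. The dual of the coupling program supplies the Feel-Good terms. In the ranges of Theorems 3.2 and 4.1, the resulting algorithm is minimax optimal up to constants for guardrails and for knapsacks.

Several limits remain. Our regret bounds hold in expectation, and the baseline's expected guardrail values must be known. Each round takes time polynomial in $d$, $N$ and $K$, which is too slow for implicitly represented classes. Our lower bounds use changing context distributions, so we do not claim that the product $\log N\log d$ is necessary for i.i.d. contexts.

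## Broader Impact Statement

This work is theoretical. Its guarantees concern cumulative values of measured guardrails. They do not protect individual users or unmeasured outcomes.

## References

S. Agrawal and N. Devanur. Linear contextual bandits with knapsacks. *NeurIPS*, 2016.

S. Agrawal and N. Goyal. Thompson sampling for contextual bandits with linear payoffs. *ICML*, 2013.

Anonymous. Thompson sampling for constrained bandits. Manuscript under review, n.d.

Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. *Journal of Algorithms*, 1995.

A. Badanidiyuru, R. Kleinberg, and A. Slivkins. Bandits with knapsacks. *FOCS*, 2013.

G. Carlier and I. Ekeland. Matching for teams. *Economic Theory*, 2010.

S. Daulton, S. Singh, V. Avadhanula, D. Dimmery, and E. Bakshy. Thompson sampling for contextual bandit problems with auxiliary safety constraints. arXiv:1911.00638, 2019.

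A. P. Dawid, S. de Rooij, G. Shafer, A. Shen, N. Vereshchagin, and V. Vovk. Insuring against loss of evidence in game-theoretic probability. *Statistics & Probability Letters*, 2011.

R. Deb, M. Ghavamzadeh, and A. Banerjee. Conservative contextual bandits: Beyond linear representations. *ICLR*, 2025.

K. J. Ferreira, D. Simchi-Levi, and H. Wang. Online network revenue management using Thompson sampling. *Operations Research*, 2018.

A. Gangrade and V. Saligrama. Constrained linear Thompson sampling. arXiv:2503.02043, 2025.

Y. Han, J. Zeng, Y. Wang, Y. Xiang, and J. Zhang. Optimal contextual bandits with knapsacks under realizability via regression oracles. *AISTATS*, 2023.

M. Herbster and M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

A. Kazerouni, M. Ghavamzadeh, Y. Abbasi-Yadkori, and B. Van Roy. Conservative contextual linear bandits. *NeurIPS*, 2017.

X. Li, Q. Zhao, and Q. Gu. High-probability regret bounds for Feel-Good Thompson sampling. arXiv:2610.19513, 2026.

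I. Meilijson and A. Nádas. Convex majorization with an application to the length of critical paths. *Journal of Applied Probability*, 1979.

D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.

D. Sarkar and A. Sinha. A simple reduction scheme for constrained contextual bandits with adversarial contexts via regression. arXiv:2602.05019, 2026.

A. Sinha and R. Vaze. Optimal algorithms for online convex optimization with adversarial constraints. *NeurIPS*, 2024.

A. Slivkins, X. Zhou, K. A. Sankararaman, and D. J. Foster. Contextual bandits with packing and covering constraints: A modular Lagrangian approach via regression. arXiv:2211.07484, 2024 version.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. *ICML*, 2016.

Y. Yang, T. Wu, H. Zhong, E. Garcelon, M. Pirotta, A. Lazaric, L. Wang, and S. Du. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*, 2022.

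T. Zhang. Feel-Good Thompson sampling for contextual bandits and reinforcement learning. arXiv:2110.00871, 2021.

Z. Zhang, W. Zhan, Y. Chen, S. Du, and J. Lee. Optimal multi-distribution learning. *COLT*, 2024.

X. Zhou and B. Ji. On kernelized multi-armed bandits with constraints. *NeurIPS*, 2022.

# Supplementary Materials

## A Regret Bound for `Coupled-FGTS`

*Proof of Lemma 3.1.* The program (2) is feasible and bounded. We may treat $p$ as a free vector, because the marginal constraints force it to be a distribution. Attach the multiplier $w_ju_j(a)$ to the constraint that the action marginal of $\gamma_j$ at $a$ equals $p(a)$. The resulting Lagrangian is

$$\sum_jw_j\mathbb E_{\gamma_j}\big[f(x,a)-u_j(a)\big]+\Big\langle p,\sum_jw_ju_j\Big\rangle .$$

Its supremum over $p$ is finite only if $\sum_jw_ju_j=0$. In that case, its supremum over all $\gamma_j$ with first marginal $q_j$ equals $\sum_jw_j\mathbb E_{q_j}\psi_j$. Strong duality for linear programs gives (ii).

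For every action $a$,

$$\sum_jw_jf_j(x,a)=\sum_jw_j\big(f_j(x,a)-u_j(a)\big)\le\sum_jw_j\psi_j(f_j).$$

This proves (i).

For the draw in (iii), we have

$$\sum_jw_j\tilde f_j(x,a)\le\max_{a'}\sum_jw_j\tilde f_j(x,a')\le\sum_jw_j\psi_j(\tilde f_j).$$

By (ii) the outer terms have equal expectations, so both inequalities are almost surely equalities. By (i), no coupling achieves more than $\sum_jw_j\mathbb E_{q_j}\psi_j$. □

*Proof of Lemma 3.2.* Fix a sampling round. Condition on the past and the context, and omit $t$ and $x_t$ from the notation. For $f\in\mathcal F_j$, define

$$e_f(a)=f(a)-f_j^*(a),\qquad\Gamma(f)=\psi_j(f)-\psi_j(f_j^*),\qquad\mathcal E_j=\mathbb E_{f\sim q_j}\mathbb E_{a\sim p}\,e_f(a)^2 .$$

Both $e_f(a)$ and $\Gamma(f)$ lie in $[-1,1]$, whatever the size of the offsets $u_j$.

**Splitting the regret.** Assumption 3.1 and Lemma 3.1(i) bound $\mathbb EG$ by $\sum_jw_j\big(\psi_j(f_j^*)-\mathbb E_pf_j^*+2/T\big)$. By Lemma 3.1(ii), this can be rewritten as

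$$\mathbb EG\le\sum_jw_j\Big(-\mathbb E_{q_j}\Gamma+\mathbb E_{\gamma_j}e_f(a)+\frac2T\Big).\tag{7}$$

**Decoupling.** Write $e_f(a)=\langle\theta_f,\phi_a\rangle$ with vectors in $\mathbb R^m$, and let $\Sigma=\mathbb E_p\phi_a\phi_a^\top$. Almost surely $\phi_a$ lies in the range of $\Sigma$. With $\Sigma^\dagger$ denoting the pseudoinverse, Cauchy–Schwarz gives

$$\mathbb E_{\gamma_j}e_f(a)\le\sqrt{\mathbb E_{q_j}\|\theta_f\|_\Sigma^2\ \mathbb E_p\|\phi_a\|^2_{\Sigma^\dagger}}\le\sqrt{m\mathcal E_j}\le m\lambda_j+\frac{\mathcal E_j}{4\lambda_j}.\tag{8}$$

**Posterior growth.** In this paragraph $M_j$ denotes the current peak. Let $\lambda'=\lambda_jw_j/M_j\le1/4$, and put

$$I_j=\log\frac{q_j^+(f_j^*)}{q_j(f_j^*)}.$$

Step 3 gives $I_j=-\log\mathbb E_{q_j}e^{X(f)}$, where

$$X(f)=\lambda'\Gamma(f)-e_f(a)^2+2e_f(a)\big(y_j-f_j^*(a)\big).$$

By Hoeffding's lemma and $|\mu_j-f_j^*|\le1/T$,

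$$\mathbb E\big[e^{X(f)}\mid a\big]\le e^{2/T}e^{\lambda'\Gamma(f)}e^{-e_f(a)^2/2}\le e^{2/T}e^{\lambda'\Gamma(f)}\Big(1-\frac38e_f(a)^2\Big).$$

We have $e^{\lambda'\Gamma}\le1+\lambda'\Gamma+\lambda'^2$ and $\frac38e^{\lambda'\Gamma}\ge\frac14$. Jensen's inequality and $\log(1+s)\le s$ therefore give

$$\mathbb EI_j\ge-\lambda'\,\mathbb E_{q_j}\Gamma-\lambda'^2+\frac{\mathcal E_j}4-\frac2T.$$

Multiplying by $M_j/\lambda_j$ and using $w_j\le M_j$, we get

$$w_j\Big(-\mathbb E_{q_j}\Gamma+\frac{\mathcal E_j}{4\lambda_j}\Big)\le\lambda_jw_j+\frac{M_j}{\lambda_j}\Big(\mathbb EI_j+\frac2T\Big).\tag{9}$$

Combine (7), (8) and (9), noting that $m+1\le2m$ and $2w_j\le M_j/\lambda_j$. This yields

$$\mathbb EG\le\sum_j\Big(2m\lambda_jw_j+\frac{M_j}{\lambda_j}\Big(\mathbb EI_j+\frac3T\Big)\Big).\tag{10}$$

**Telescoping.** Restore the time index, and let $\Phi_t=M_{t,j}\log(1/q_{t,j}(f_j^*))\ge0$. Then $\Phi_1\le M_{1,j}\log N$. In a sampling round, step 5 and the convexity of $-\log$ give

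$$\Phi_{t+1}\le\Phi_t-M_{t,j}I_{t,j}+(M_{t+1,j}-M_{t,j})\log N.$$

Nothing changes in the other rounds. Hence $\sum_{t\in\mathcal S}M_{t,j}I_{t,j}\le M_{T+1,j}\log N$ on every path. Sum (10) over $t\in\mathcal S$, take expectations, and recall that $U=\log N+3$. □

*Proof of Lemma 3.3.* Omit $j$ and put $c_t=z_t-\epsilon\in[-3/2,1]$. Since $\eta\le1/24$, we have $\eta c_t\ge-1/2$. The prices therefore stay positive, and the ordering claims follow from step 4.

In both branches of that step,

$$w_{t+1}+M_{t+1}=\tilde w+M_t=w_t+M_t+\eta w_tc_t,$$

$$w_{t+1}M_{t+1}\ge\tilde wM_t=w_tM_t(1+\eta c_t).$$

In the second branch, the inequality is the AM–GM inequality.

Summing the identity gives $\eta\sum_{s\in\mathcal S}w_sc_s=w_{T+1}+M_{T+1}-2Z/d$, which proves the first bound.

Multiplying the inequalities gives

$$M_{T+1}^2\ge w_{t+1}M_{t+1}\ge(Z/d)^2\prod_{s\in\mathcal S_t}(1+\eta c_s).$$

Finally, $\log(1+\eta c_s)\ge\eta c_s-\frac94\eta^2\ge\eta(z_s-2\epsilon)$. Taking logarithms proves the second bound. □

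*Proof of Lemma 3.4.* Put $\zeta_{s,j}=(1-\beta)h_{s,j}-\mu_j(x_s,a_s)\le1$. By Hoeffding's lemma,

$$\exp\Big(8\epsilon\sum_{s\in\mathcal S_t}(\zeta_{s,j}-z_{s,j})-8\epsilon^2n_t\Big)$$

is a supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta$,

$$\sum_{s\in\mathcal S_t}\zeta_{s,j}\le\sum_{s\in\mathcal S_t}z_{s,j}+\epsilon n_t+\frac{\log(d/\delta)}{8\epsilon}\qquad\text{for all }t,j.$$

On this event, (4) implies that after every sampling round

$$\sum_{s\in\mathcal S_t}\zeta_{s,j}\le gn_t+\kappa n_t^c.$$

This inequality also holds initially, and baseline rounds only increase its right side. Therefore, for all $t$,

$$\sum_{s\le t}\big((1-\alpha)h_{s,j}-\mu_j(x_s,a_s)\big)\le\sum_{s\in\mathcal S_t}\zeta_{s,j}-gn_t-\kappa n_t^c\le0.$$

For the second claim, repeat the argument with $z_{s,j}$ in place of $\zeta_{s,j}$. No concentration inequality is then needed. □

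## B Lower Bounds

### B.1 A Hidden Pattern

Under the hypotheses of Theorem 3.2, put

$$A=K-2\ge3,\qquad P=\lfloor\sqrt N\rfloor,\qquad D=\lfloor\log_2d\rfloor,\qquad L_1=\frac{AD\log P}{384}.$$

Then $L_1$ and $L_0$ agree up to absolute constants. Using $\log N\le12N^{1/12}$, the condition on $N$ gives

$$\frac{A\log P}{\sqrt P}\le\frac1{16},\qquad1+2DAP\le N.\tag{11}$$

Consider the following game of $n$ rounds. In each round the learner sees a side $\omega\in\{1,2\}$ and signs $\xi\in\{\pm1\}^P$, all fresh, uniform and independent. There are $A$ *risky* actions, and the remaining actions reveal nothing.

Under the null law $\mathbb P_0$, a risky action returns a Bernoulli variable with mean $\nu\in[1/4,1/2]$. Under $\mathbb P_{\omega,a}$, an index $k\in[P]$ is drawn uniformly once. Playing $a$ on side $\omega$ then has mean $\nu-\rho\xi_k$, and everything else is unchanged. All these laws refer to the learner's observed history.

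**Lemma B.1.** *If $\rho\le1/16$ and $n\rho^2\le A\log P/384$, then for every learner*

$$\frac1{2A}\sum_{\omega,a}\mathrm{TV}(\mathbb P_{\omega,a},\mathbb P_0)\le\frac1{32}.$$

*Proof.* Let $n_{\omega,a}$ count the plays of $a$ on side $\omega$, and set $n_0=32n/A$. Define $\tilde{\mathbb P}_{\omega,a}$ like $\mathbb P_{\omega,a}$, except that only the first $\lfloor n_0\rfloor$ such plays have the altered mean.

The two laws agree on $\{n_{\omega,a}\le n_0\}$. Thus, for any event $E$,

$$\mathbb P_{\omega,a}(E)\ge\mathbb P_0(E)-\mathbb P_0(n_{\omega,a}>n_0)-\mathrm{TV}(\tilde{\mathbb P}_{\omega,a},\mathbb P_0).$$

Since $\sum_{\omega,a}n_{\omega,a}\le n$, Markov's inequality bounds the average of $\mathbb P_0(n_{\omega,a}>n_0)$ by $n/(2An_0)=1/64$. It remains to bound the last term by $1/64$.

Let $\Lambda_{t,k}$ be the likelihood ratio of the truncated law with index $k$ to $\mathbb P_0$, after $t$ rounds. On an altered play with outcome $y$, it is multiplied by

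$$1-\frac{\rho\,\xi_{t,k}(y-\nu)}{\nu(1-\nu)}.$$

Otherwise it is unchanged. Under $\mathbb P_0$, this factor has conditional mean one and variance at most $6\rho^2$. There are at most $n_0$ such plays, so

$$\mathbb E_0\Lambda_{t,k}^2\le e^{6\rho^2n_0}\le\sqrt P.$$

The likelihood ratio of $\tilde{\mathbb P}_{\omega,a}$ is the martingale $\bar\Lambda_t=P^{-1}\sum_k\Lambda_{t,k}$. Bound the indicator of an altered play by one, and use the independence of the fresh signs from the past. This gives

$$\mathbb E_0(\bar\Lambda_t-\bar\Lambda_{t-1})^2\le6\rho^2\,\mathbb E_0\Big(\frac1P\sum_k\Lambda_{t-1,k}\xi_{t,k}\Big)^2=\frac{6\rho^2}{P^2}\sum_k\mathbb E_0\Lambda_{t-1,k}^2\le\frac{6\rho^2}{\sqrt P}.$$

Summing the orthogonal increments and using (11), we obtain

$$\mathbb E_0(\bar\Lambda_n-1)^2\le\frac{A\log P}{64\sqrt P}\le\frac1{1024}.$$

Hence $\mathrm{TV}(\tilde{\mathbb P}_{\omega,a},\mathbb P_0)=\frac12\mathbb E_0|\bar\Lambda_n-1|\le1/64$. □

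### B.2 Proof of Theorem 3.2

We prove the two terms separately. Their maximum is at least half their sum.

**Instances.** Set

$$\rho=\min\Big\{\frac1{16},\ \max\big\{16(\alpha-\beta),\sqrt{L_1/T}\big\}\Big\},\qquad\theta=\frac12\min\Big\{1,\frac\rho\alpha\Big\},\qquad\nu=\frac{1-\beta}2-\rho .$$

Let $n=\lfloor\min\{T,L_1/\rho^2\}/D\rfloor$ and $T_0=Dn$. Then $n\ge1$, $T_0\ge\frac12\min\{T,L_1/\rho^2\}$ and $\rho\ge16(\alpha-\beta)$. The hypotheses of Lemma B.1 hold.

Place $2^D$ guardrails at the leaves of a binary tree of depth $D$. Any remaining guardrails are constantly $1/2$. A context is a pair $(\omega,\xi)$, where $\omega$ is a non-root node and $\xi\in\{\pm1\}^P$. The actions have the following mean outcomes.

| Action | Reward | Guardrails below $\omega$ | Other leaves |
|---|---|---|---|
| Baseline | $0$ | $1/2$ | $1/2$ |
| Default | $1/2$ | $(1-\beta)/2$ | $(1-\beta)/2$ |
| Each of the $A$ risky actions | $1/2+\theta$ | $\nu$, unless planted | $(1-\beta)/2$ |

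On a risky play, all guardrails below $\omega$ share one Bernoulli outcome. All other outcomes are deterministic.

There are $D$ phases of $n$ rounds, starting from the root. In each phase, $\omega$ is uniform over the two children of the current node, and $\xi$ is uniform. A *planted* child $\omega^*$, a risky action $a^*$ and an index $k^*$ are chosen uniformly and independently.

For every guardrail below $\omega^*$, the mean of $a^*$ in context $(\omega^*,\xi)$ is changed to $\nu-\rho\xi_{k^*}$. The next phase starts from the other child, which we call the *surviving* child. All these choices are made before the game begins. After round $T_0$, a dummy context gives every action reward $0$ and all guardrails $1/2$.

Each guardrail is planted in at most one phase. Its function is therefore one of at most $1+DAP\le N$ known possibilities. The reward function is known. One leaf $j^*$ lies below every surviving child.

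**Benchmark.** Consider the policy that plays $a^*$ when $\omega=\omega^*$ and $\xi_{k^*}=-1$, and plays the default otherwise. It keeps the mean of every leaf equal to $(1-\beta)/2$. Hence $\mathrm{OPT}_t\ge1/2+\theta/4$ for $t\le T_0$.

In the first $T_0$ rounds, let $n_b$ count baseline plays. Let $R_p$ and $R_s$ count risky plays on planted and surviving children, respectively. Averaging over the random instance,

$$\mathtt{Reg}(T)\ge\frac{\theta T_0}4+\mathbb E\Big[\frac{n_b}2-\theta(R_p+R_s)\Big].\tag{12}$$

**The learner cannot favor the planted child.** Condition on the history and the hidden choices of all earlier phases. The current phase is then the game of Lemma B.1, with $(\omega^*,a^*)$ uniform.

The difference between the numbers of risky plays on the planted and surviving sides lies in $[-n,n]$. Under $\mathbb P_0$, its mean vanishes after averaging over $\omega^*$. Its true mean is therefore at most $2n/32$. Summing over the phases,

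$$\mathbb E[R_p-R_s]\le T_0/16.\tag{13}$$

**Safety.** Constraint (1) for guardrail $j^*$ at time $T_0$ reads

$$\rho R_s\le\frac{\alpha-\beta}2T_0+\frac\beta2n_b.$$

Multiply by $2\theta/\rho$, and use $\theta\beta/\rho\le1/2$ and $\rho\ge16(\alpha-\beta)$. On the safe event this gives

$$2\theta R_s\le\frac{\theta T_0}{16}+\frac{n_b}2.$$

On its complement we still have $2\theta R_s\le2\theta T_0$. Combining these bounds with (12) and (13),

$$\mathtt{Reg}(T)\ge\theta T_0\Big(\frac14-\frac1{16}-\frac1{16}-2\delta\Big)\ge\frac{\theta T_0}{16}.$$

There are two cases.

- If $\sqrt{L_1/T}\ge\alpha$, then $\alpha\le\rho\le16\sqrt{L_1/T}$. Thus $\theta=1/2$ and $T_0\ge T/512$, so the regret is $\Omega(T)$.
- Otherwise let $\rho_*=\max\{\alpha-\beta,\sqrt{L_1/T}\}\le\alpha$. Then $\rho_*\le\rho\le16\rho_*$, so $\theta\ge\rho_*/(2\alpha)$ and $T_0\ge L_1/(512\rho_*^2)$. The regret is at least a constant times
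$$\frac{L_1}{\alpha\rho_*}=\frac1\alpha\min\Big\{\frac{L_1}{\alpha-\beta},\sqrt{TL_1}\Big\}.$$

Some fixed instance has regret at least the average.

**The unconstrained term.** Let all guardrails equal $1/2$. Use the game of Lemma B.1 for the *reward*, with

$$n=T,\qquad\nu=\frac12,\qquad\rho=\min\Big\{\frac1{16},\sqrt{\frac{A\log P}{384\,T}}\Big\}.$$

The two non-risky actions have reward $1/2$. The reward class has $2AP\le N$ members, and $\mathrm{OPT}_t=1/2+\rho/4$.

The learner's expected reward exceeds $T/2$ by at most $\rho\,\mathbb En_{\omega^*,a^*}$. By Lemma B.1,

$$\mathbb En_{\omega^*,a^*}\le\frac T{2A}+\frac T{32}\le\Big(\frac16+\frac1{32}\Big)T.$$

The regret is therefore at least $5\rho T/96$, which is $\Omega(\min\{T,\sqrt{KT\log N}\})$. □

### B.3 Proof of Theorem 4.1

Use the tree construction with $\beta=0$ and

$$\rho=\min\big\{1/16,\sqrt{L_1/T}\big\},\qquad\theta=\rho/2,\qquad n=\lfloor T/D\rfloor,\qquad T_0=Dn\ge T/2.$$

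Replace the baseline by the no-op. For every other action, let each consumption be one minus the corresponding guardrail outcome. After round $T_0$, all actions other than the no-op have reward $1/2$ and consume $1/2$ of every resource.

Let $n_b$ now count no-ops over the whole horizon. Then (12) and (13) remain valid. The budget of resource $j^*$ implies

$$\frac12(T-\mathbb En_b)+\rho\,\mathbb ER_s\le\frac T2,$$

that is, $2\theta\,\mathbb ER_s\le\mathbb En_b/2$. Hence $\mathtt{Reg}(T)\ge\frac3{16}\theta T_0$, which is $\Omega(\min\{T,\sqrt{TL_0}\})$. □

### B.4 Proof of Proposition 3.1

The context is a constant $x\in(0,1/8]$, and all outcomes are deterministic. Each class is $\{f^+,f^-\}$, where

$$f^\pm(x,1)=\frac12+\frac x2,\qquad f^\pm(x,2)=\frac12\pm x.$$

Here $m=1$. For the coupled sampler, discard the components with zero price. Lemma 3.2 then bounds its Lagrangian regret by $3\sqrt{T(\log2+3)}\le6\sqrt T$.

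**Case $\lambda\ge\sqrt{d/T}$.** Put all the price on component $1$. Take $x=\min\{\lambda,1\}/8$, and let every true function be $f^-$.

The joint posterior factorizes. In each round, the log-odds of $f^+$ in component $1$ gain $\lambda x/2$ from the Feel-Good term. They lose at most $4x^2\le\lambda x/2$ from the likelihood. Action $2$ therefore always has probability at least $1/2$. Its gap is $3x/2$, so the regret is at least $3xT/4\ge3\sqrt{dT}/32$.

**Case $\lambda<\sqrt{d/T}$.** Use uniform prices. Take $x=1/8$, and let every true function be $f^+$.

Action $2$ can be greedy only if at least $3d/4$ of the sampled functions equal $f^+$. By Hoeffding's inequality, such tuples have prior probability at most $e^{-d/8}$.

Until action $2$ is played, all tuples have the same likelihood. Their Feel-Good exponents differ by at most $\lambda/16$ per round. In each of the first $\lceil\sqrt{dT}\rceil$ rounds, the probability of a first play of action $2$ is therefore at most

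$$e^{-d/8+d/16}\le\frac1{2T}.$$

With probability at least $1/2$, all these rounds use action $1$, whose gap is $1/16$. The regret is at least $\sqrt{dT}/32$. □
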